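# A Short Proof of Almost-Global Convergence for the Synchronous Landmark-Inertial SLAM Observer

Claude

*Autonomous unpublished manuscript*

## Abstract

In Landmark-Inertial Simultaneous Localisation and Mapping (LI-SLAM), a robot estimates its motion and a map from inertial data and relative landmark positions. Saha, van Goor, Franchi and Banavar proposed a synchronous observer for static landmarks measured exactly and at all times. Under their gain conditions, its observable error is almost-globally asymptotically and locally exponentially stable. This paper gives a short proof of their full theorem. The global part rests on one observation: for a fixed initial translational error, the initial tilts that converge are those at which a certain nonnegative, nonzero affine function on the sphere is positive. Such a function has at most one zero. The proof constructs no Lyapunov function and uses neither Barbalat's lemma nor stable manifolds.

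## 1 Introduction

Landmark-Inertial SLAM asks for the attitude, velocity and position of a robot, together with the positions of the landmarks it sees. The data come from an Inertial Measurement Unit (IMU) and a relative position sensor, and they determine the answer only up to a translation and a rotation about the vertical. Saha, van Goor, Franchi and Banavar [1] combined the quotient description of SLAM in [2] with the synchronous design of [3] to obtain a constant-gain observer with no dynamic auxiliary state. A GNSS-aided design followed in [4].

The proof in [1] solves a matrix Lyapunov equation, builds a composite Lyapunov function, applies Barbalat's lemma, and linearises at the desired equilibrium. It infers almost-global convergence from the instability of the other equilibrium. A further argument is needed to show that the set attracted to that equilibrium has measure zero. For a related LI-SLAM observer, Boughellaba, Berkane and Tayebi [5] obtain a linear time-invariant translational error and then invoke a theorem on almost-global input-to-state stability. Welde, Kvalheim and Kumar [6] treat general cascades using stable manifolds.

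The closest earlier argument, and the simplest complete one known to me, is that of Bouazza, Berkane and Hamel [7, Theorem 1]. It concerns an optical-flow observer with a time-varying linear subsystem. Its tilt equation, which also appears in Benallegue et al. [8], is the one met here, so the argument transfers. It has three stages before a final use of Fubini's theorem:

- Young's inequality and a composite Lyapunov function give local exponential stability.
- Barbalat's lemma shows that every solution tends to one of two poles.
- Two solutions tending to the wrong pole would separate exponentially, so at most one does.

This paper proves all of [1, Theorem 1] with less. The first stage reduces to reading off a triangular Jacobian. The other two are replaced by a single step, in which an integrating factor makes the tilt equation linear. The limit of this factor is an affine function of the initial tilt, and it is positive exactly on the basin of attraction. No differential inequality is needed, and the behaviour of the solutions outside the basin never has to be determined.

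Several ingredients are borrowed. The observer, the theorem, the translational system matrix and the idea behind item 4 are from [1]. The tilt coordinate is that of [7, 8], and the conclusion "at most one exceptional tilt", followed by Fubini's theorem, is in [7]. The linear lift is the classical projective linearisation of a Riccati equation, familiar from oscillator models on circles and spheres [9, 10, 11]. The contribution here is to use the limit of its scale factor to pass directly from local to almost-global convergence.

Section 2 fixes notation and states the one nonlinear stability result that is quoted. Section 3 recalls the LI-SLAM model. Section 4 contains the observer, the theorem and the proof, and Section 5 works out two cases in closed form.

## 2 Preliminaries

Vectors and matrices carry the Euclidean (Frobenius) norm $|\cdot|$. The unit sphere in $\mathbb R^3$ is $\mathbb S^2$, the vertical unit vector is $\mathbf e_3$, and $\mathbf 1_n$ is a column of ones. The skew matrix $\Omega^\times$ is defined by $\Omega^\times v=\Omega\times v$.

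The group $\mathbf{SIM}_k(3)$ and its Lie algebra consist, respectively, of the matrices

$$
(R,V,A):=\begin{pmatrix}R&V\\0&A\end{pmatrix},\qquad
(\Omega,W,S):=\begin{pmatrix}\Omega^\times&W\\0&S\end{pmatrix},
$$

where $R\in\mathbf{SO}(3)$, $\Omega\in\mathbb R^3$, $V,W\in\mathbb R^{3\times k}$, $A\in\mathbf{GL}(k)$ and $S\in\mathbb R^{k\times k}$. Taking $A=I_k$ and $S=0$ gives $\mathbf{SE}_k(3)$ and its Lie algebra, with elements written $(R,V)$ and $(\Omega,W)$.

The *basin* of an equilibrium of an autonomous system is the set of initial states whose solutions tend to it. The equilibrium is *almost-globally asymptotically stable* if it is stable and the complement of its basin has measure zero.

We use Lyapunov's indirect method [12, Corollary 4.3]: an equilibrium of a $C^1$ autonomous system is locally exponentially stable if the Jacobian there is Hurwitz. Any solution that comes sufficiently close to such an equilibrium converges to it exponentially. By continuous dependence on initial conditions, the basin is then open.

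## 3 Problem Description

### 3.1 LI-SLAM Dynamics and Measurements

The robot has attitude $R\in\mathbf{SO}(3)$, velocity $v$ and position $x$, and there are $n\ge1$ landmarks $p_i$. The model is

$$
\dot R=R\Omega^\times,\quad \dot v=Ra+g\mathbf e_3,\quad \dot x=v,\quad \dot p_i=0,\qquad y_i=R^\top(p_i-x). \tag{1}
$$

Here $g>0$, and the IMU signals $\Omega$ and $a$ are locally integrable. As in [1], these signals and all the measurements $Y=(y_1\ \cdots\ y_n)$ are known exactly at every time.

### 3.2 LI-SLAM Invariance

Translating the inertial frame, or rotating it about $\mathbf e_3$, preserves (1). The quantities unaffected by these changes are collected by the projection

$$
\pi(R,v,x,p_i)=\big(R^\top\mathbf e_3,\ R^\top v,\ R^\top(p_i-x)\big)
$$

onto the *base space* $\mathcal M=\mathbb S^2\times\mathbb R^{3\times(n+1)}$. Volume on $\mathcal M$ is the product of normalised area and Lebesgue measure.

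### 3.3 Lie Group Interpretation

Put $V=(v\ \ x\ \ p_1\ \cdots\ p_n)$ and $X=(R,V)\in\mathbf{SE}_{n+2}(3)$. Then (1) reads

$$
\dot X=XU+GX+NX-XN,\qquad Y=-R^\top VC,
$$

with Lie algebra elements $U=(\Omega,(a\ \ 0))$, $G=(0,W_G)$ and $N=(0,0,S_N)$. In blocks of sizes $1,1,n$,

$$
W_G=(g\mathbf e_3\ \ 0\ \ 0),\qquad
S_N=\begin{pmatrix}0&-1&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
C=\begin{pmatrix}0\\ \mathbf 1_n^\top\\-I_n\end{pmatrix}.
$$

## 4 Observer Design

### 4.1 Synchronous Observer Architecture

The observer of [1] has an estimate $\hat X=(\hat R,\hat V)\in\mathbf{SE}_{n+2}(3)$ and an auxiliary state $Z=(R_Z,V_Z,A_Z)\in\mathbf{SIM}_{n+2}(3)$. They evolve by

$$
\dot{\hat X}=\hat XU+G\hat X+N\hat X-\hat XN+Z\Delta Z^{-1}\hat X,\qquad
\dot Z=(G+N)Z-Z\Gamma, \tag{2}
$$

with corrections $\Delta=(\Omega_\Delta,W_\Delta)$ and $\Gamma=(0,W_\Gamma,S_N)$. The predicted measurements $\hat y_i=\hat R^\top(\hat p_i-\hat x)$ are the columns of $\hat Y$. The total space and base space errors are

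$$
\bar E=Z^{-1}X\hat X^{-1}Z,\qquad \bar e=(\eta_e,V_e^o)=\pi(\bar E)\in\mathcal M .
$$

### 4.2 Stability and Convergence

**Theorem 1** ([1, Theorem 1]). *Consider the system (1) and the observer (2), with gains satisfying $k_R,k_p,k_v>0$ and $k_p+nk_x>0$. Take the corrections*

$$
\Omega_\Delta=k_R\,\mathbf e_3^\times\hat R(Y-\hat Y)\mathbf 1_n,\qquad
W_\Delta=\hat R(Y-\hat Y)K,\qquad
W_\Gamma=-V_Z(CK+K_Z),
$$

$$
K=\begin{pmatrix}-k_v\mathbf 1_n&-k_x\mathbf 1_n&k_pI_n\end{pmatrix},\qquad
K_Z=\begin{pmatrix}0&0&0\\0&-k_p&-k_p\mathbf 1_n^\top\\0&0&0\end{pmatrix},
$$

*and start the auxiliary state at*

$$
Z(0)=\big(I_3,\ (v_Z\ \ x_Z\ \ 0),\ I_{n+2}\big),\qquad
x_Z=\frac{g}{nk_v}\mathbf e_3,\qquad v_Z=(k_p+nk_x)x_Z .
$$

*Then the following hold.*

1. *$Z(t)=Z(0)$ for all $t\ge0$.*
2. *There are $c,\lambda>0$ such that $|V_e^o(t)|\le ce^{-\lambda t}|V_e^o(0)|$ for every initial error and all $t\ge 0$.*
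3. *The equilibrium $\bar e=(\mathbf e_3,0)$ is almost-globally asymptotically stable and locally exponentially stable. The only other equilibrium is $(-\mathbf e_3,0)$, and it is unstable.*
4. *Whenever $\bar e\to(\mathbf e_3,0)$, the error $\bar E$ has a limit and $\pi(X)-\pi(\hat X)\to0$.*

It is convenient to have the observer in components. When $Z=Z(0)$, one has $Z\Delta Z^{-1}=(\Omega_\Delta,\,W_\Delta-\Omega_\Delta^\times V_Z)$. With $s=\sum_i\hat R(y_i-\hat y_i)$, the first equation of (2) becomes

$$
\begin{aligned}
\dot{\hat R}&=\hat R\Omega^\times+\Omega_\Delta^\times\hat R,\qquad \Omega_\Delta=k_R\,\mathbf e_3\times s,\\
\dot{\hat v}&=\hat Ra+g\mathbf e_3-k_vs+\Omega_\Delta^\times(\hat v-v_Z),\\
\dot{\hat x}&=\hat v-k_xs+\Omega_\Delta^\times(\hat x-x_Z),\\
\dot{\hat p}_i&=k_p\hat R(y_i-\hat y_i)+\Omega_\Delta^\times\hat p_i .
\end{aligned} \tag{3}
$$

**Proof of item 1).** At $Z(0)$ we have $V_ZC=x_Z\mathbf 1_n^\top$, so

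$$
W_\Gamma=x_Z\,(nk_v\quad k_p+nk_x\quad 0)=(g\mathbf e_3\ \ v_Z\ \ 0)=W_G-V_ZS_N .
$$

The only block of $\dot Z$ that could be nonzero there is $W_G-W_\Gamma-V_ZS_N$. Hence $Z(0)$ is an equilibrium.

**Proof of item 2).** By item 1, $\bar E=(Q,V_{\bar E})$ with

$$
Q=R\hat R^\top,\qquad V_{\bar E}=(V-V_Z)-Q(\hat V-V_Z)=:(\tilde v\ \ \tilde x\ \ \tilde p_1\ \cdots\ \tilde p_n).
$$

Define the tilt $b$ and the translational error $W$ by

$$
b=Q\mathbf e_3,\qquad r_i=\tilde p_i-\tilde x,\qquad W=(\tilde v\ \ r_1\ \cdots\ r_n).
$$

Then

$$
\bar e=(Q^\top\mathbf e_3,\ Q^\top W),\qquad |\eta_e-\mathbf e_3|=|b-\mathbf e_3|,\qquad |V_e^o|=|W|. \tag{4}
$$

Abbreviate $\sigma=\sum_ir_i$ and $\varepsilon=(I_3-Q)x_Z=\frac{g}{nk_v}(\mathbf e_3-b)$. The definitions give

$$
v-Q\hat v=\tilde v+(k_p+nk_x)\varepsilon,\qquad R(y_i-\hat y_i)=r_i-\varepsilon,\qquad Qs=\sigma-n\varepsilon. \tag{5}
$$

From (1) and (3), $\dot Q=-Q\Omega_\Delta^\times$. This cancels the $\Omega_\Delta$ terms of (3) when $V_{\bar E}$ is differentiated, leaving

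$$
\begin{aligned}
\dot{\tilde v}&=g(\mathbf e_3-b)+k_vQs=k_v\sigma,\\
\dot{\tilde x}&=v-Q\hat v+k_xQs=\tilde v+k_x\sigma+k_p\varepsilon,\\
\dot{\tilde p}_i&=-k_pr_i+k_p\varepsilon .
\end{aligned} \tag{6}
$$

Subtracting gives $\dot r_i=-k_pr_i-\tilde v-k_x\sigma$, so $\dot W=WA$ for a constant matrix $A$. Since $Q$ is bounded, (6) also shows that solutions exist for all $t\ge0$. Summing over $i$ gives the damped oscillator

$$
\dot{\tilde v}=k_v\sigma,\qquad \dot\sigma=-n\tilde v-(k_p+nk_x)\sigma ,
$$

whose $2\times2$ matrix has negative trace and positive determinant. Thus $\tilde v,\sigma\to0$, and then each $r_i\to0$ because $k_p>0$. Hence $A$ is Hurwitz, and item 2 follows from (4).

**Proof of item 3).** Let $\kappa=k_Rg/k_v>0$, so that $k_RQs=k_R\sigma-\kappa(\mathbf e_3-b)$ by (5). The base space error obeys

$$
\dot\eta_e=\Omega_\Delta^\times\eta_e,\qquad
\dot V_e^o=\Omega_\Delta^\times V_e^o+V_e^oA,\qquad
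\Omega_\Delta=\mathbf e_3\times(k_RQ^\top\sigma-\kappa\eta_e).
$$

This system is autonomous, as $Q^\top\sigma$ is the sum of the last $n$ columns of $V_e^o$. We study it through $(b,W)$, which by (4) is at the same distance from $(\mathbf e_3,0)$ as $\bar e$. Since $\dot b=-Q(\Omega_\Delta\times\mathbf e_3)=-k_R(I_3-bb^\top)Qs$, we have

$$
\dot b=u-(u^\top b)\,b,\qquad u:=\kappa\mathbf e_3-k_R\sigma,\qquad \dot W=WA. \tag{7}
$$

*Local stability.* In the coordinates $(b_1,b_2,W)$, the Jacobian of (7) at $(\mathbf e_3,0)$ is block triangular, with diagonal blocks $-\kappa I_2$ and $W\mapsto WA$. It is Hurwitz, so $(\mathbf e_3,0)$ is locally exponentially stable for (7), and hence for $\bar e$. It follows that

$$
(b,W)\to(\mathbf e_3,0)\quad\Longleftrightarrow\quad\int_0^\infty|b-\mathbf e_3|^2\,dt<\infty . \tag{8}
$$

Indeed, a solution that converges does so exponentially. Conversely, since $W\to0$, a finite integral forces the solution to come arbitrarily close to the equilibrium.

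*The basin.* Fix $W(0)$. This determines the signal $u(t)$, whatever $b(0)$ may be. Introduce the integrating factor

$$
m(t)=\exp\int_0^t(u^\top b-\kappa)\,dt'
=\exp\int_0^t\Big(-\frac\kappa2|b-\mathbf e_3|^2-k_R\,\sigma^\top b\Big)dt' .
$$

Because $|\sigma|$ is integrable, $m(t)$ has a limit $m_\infty\in[0,\infty)$. By (8), $m_\infty>0$ exactly when $(b(0),W(0))$ lies in the basin.

By (7), the pair formed by $m$ and $\xi=mb$ solves the *linear* system

$$
\dot m=u^\top\xi-\kappa m,\qquad \dot\xi=mu-\kappa\xi,\qquad (m,\xi)(0)=(1,b(0)). \tag{9}
$$

So $m(t)$ is an affine function of $b(0)$. Its coefficients converge as $t\to\infty$, as one sees by taking $b(0)=\pm\mathbf e_j$ for $j=1,2,3$. Therefore

$$
m_\infty=\alpha+\beta^\top b(0),
$$

and $\alpha\ge|\beta|$ because $m_\infty\ge0$ on $\mathbb S^2$.

For large $T$ the point $(\mathbf e_3,W(T))$ lies in the basin. Solving (7) backwards from it gives a $b(0)$ with $m_\infty>0$, so $\alpha>0$. By the Cauchy–Schwarz inequality, $m_\infty$ can then vanish only at $b(0)=-\beta/\alpha$. Thus **for each $W(0)$, at most one tilt $b(0)$ fails to converge to $\mathbf e_3$.**

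To express this in the base space, let $\mathcal F\subset\mathcal M$ be the complement of the basin for $\bar e$. It is closed, with indicator function $\chi_{\mathcal F}$. Under normalised Haar measure $dQ$, both $Q^\top\mathbf e_3$ and $Q\mathbf e_3$ are uniform on $\mathbb S^2$. The map $W\mapsto Q^\top W$ preserves Lebesgue measure, so

$$
\operatorname{vol}(\mathcal F)=\iint\chi_{\mathcal F}(Q^\top\mathbf e_3,\ Q^\top W)\,dW\,dQ .
$$

For fixed $W$, the integrand is nonzero for at most one value of $Q\mathbf e_3$. Integrating over $Q$ first gives $\operatorname{vol}(\mathcal F)=0$.

*Equilibria.* By item 2, every equilibrium has $V_e^o=0$. On this invariant set, (7) shows that $\mathbf e_3^\top\eta_e=b_3$ satisfies $\dot b_3=\kappa(1-b_3^2)$. Hence the equilibria are exactly $(\pm\mathbf e_3,0)$, and $(-\mathbf e_3,0)$ is unstable.

**Proof of item 4).** Suppose that $\bar e\to(\mathbf e_3,0)$. By local exponential stability, $W$ and $\varepsilon$ decay exponentially. By (5) and (6), so do $\dot Q=-Q\Omega_\Delta^\times$ and $\dot V_{\bar E}$. Thus $\dot{\bar E}$ is integrable, and $\bar E$ has a limit.

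Finally, (5) shows that the components of $\pi(X)-\pi(\hat X)$ are

$$
R^\top(\mathbf e_3-b),\qquad R^\top\big(\tilde v+(k_p+nk_x)\varepsilon\big),\qquad R^\top(r_i-\varepsilon),
$$

and all of them tend to zero. $\qquad\blacksquare$

The two-pole alternative that [1] and [7] obtain from Barbalat's lemma was not needed, but it is easily recovered. A solution outside the basin is bounded, and its limit points lie in $\mathcal F\cap\{V_e^o=0\}=\{(-\mathbf e_3,0)\}$. It therefore converges to that point.

## 5 Examples

Two exact solutions illustrate the exceptional tilt. Neither is used in the proof.

If $W(0)=0$, then $u=\kappa\mathbf e_3$, and (9) gives

$$
m(t)=\tfrac12\big(1+b_3(0)\big)+\tfrac12\big(1-b_3(0)\big)e^{-2\kappa t}.
$$

The limit $m_\infty=\frac12(1+b_3(0))$ vanishes only at $b(0)=-\mathbf e_3$.

A translational error can move this zero. Take $n=1$, $k_p=k_x=k_v=1$ and $k_R=2/g$, and let $\tau=\tau_0e^{-t}$ with $\tau_0>0$. Then $\tilde v=-r_1=g\tau\mathbf e_1$ solves $\dot W=WA$, and $u=2\mathbf e_3+2\tau\mathbf e_1$. For $b=-(\sin\phi,\,0,\,\cos\phi)^\top$ and $L=\tan(\phi/2)$, equation (7) becomes

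$$
\dot L=2L-\tau(1-L^2).
$$

The function $L=\coth\tau-1/\tau$ solves this equation and tends to zero, so it is the exceptional solution. As $\tau_0$ varies, its initial angle from $\mathbf e_3$ takes every value strictly between $90^\circ$ and $180^\circ$. The exceptional set therefore cannot be read off from the dynamics at $V_e^o=0$ alone.

## 6 Conclusion

This paper has reproved the convergence theorem of [1] under its original hypotheses, including the measure-zero claim. Expressed in the true inertial frame, the translational error is a damped oscillator followed by stable first-order filters. The tilt equation becomes linear after multiplication by one scalar factor, and the limit of that factor identifies the basin. Almost-global convergence then follows from local stability and the fact that a supporting plane touches a sphere at only one point.
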